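# A Brent-Type Bound for Scheduling under a Register Limit with Polylogarithmic Headroom

Claude

*Autonomous unpublished manuscript*

Abstract— **We study the scheduling of an acyclic data flow graph of unit-time operations under a hard limit of $R$ registers, without spilling or recomputation. Suppose that the graph has a sequential order that needs $S$ registers, and a schedule of length $T$ whose variable lifetimes sum to $A$. We prove that if $R\ge CS\log^3(2A)$, then there is a schedule that uses at most $R$ registers and has length at most $(1+\varepsilon)T+CA/R$, where $C$ depends only on $\varepsilon$. Now suppose that values have unit size, that there are $K$ types of functional unit, and that $R$ exceeds the sequential minimum by a polylogarithmic factor. Then the LP-relaxation of the time-indexed formulation with live variable constraints gives the optimal length within a factor $K+O(1)$. A randomized polynomial-time algorithm attains this factor and violates no constraint. When $R$ equals the sequential minimum, the LP bound can be too small by a factor $\Omega(\sqrt n)$ on $n$ operations.**

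## I. Introduction

Chaudhuri, Walker, and Mitchell [1] asked how closely the LP-relaxation of the time-indexed integer linear program (ILP) describes the scheduling problem of high-level synthesis. They proved that the timing constraints and the functional unit (FU) constraints each define an integral polytope together with the assignment constraints. They found no such structure for the live variable constraints, which limit the number of registers, and their solver branched much more when these were added. This paper shows that the relaxation with live variable constraints is nevertheless accurate within a constant factor, provided that the number of FU types is fixed and the register limit is not too close to its minimum.

### A. Background

For FUs there is a classical bound of Graham [2] and Brent [3]. A schedule of $n$ operations in $T$ steps can be converted into one that uses $m$ units and at most $T+n/m$ steps. The two terms are the two natural lower bounds, depth and work.

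For registers, the quantity that corresponds to work is the *area* $A$, the sum of the lifetimes of all values. One would like a schedule with $R$ registers and length $O(T+A/R)$. The classical argument fails here, because postponing an operation frees its FU but keeps its operands alive. There is also a second obstacle: if $S^*$ is the least number of registers needed by a sequential order, then no schedule uses fewer than $S^*/2$.

Our main result is that depth and area determine the optimal length, up to a constant factor, once $R$ is polylogarithmically larger than $S^*$. The model is defined in Section II. Logarithms are to base 2.

**Theorem 1:** For every $\varepsilon\in(0,1]$ there is a constant $C$ with the following property. Suppose that an acyclic graph of $n$ unit-time operations has a schedule of length $T$ and area $A\ge1$, and a sequential order that uses at most $S$ registers. If $R\ge CS\log^3(2A)$, then it has a schedule that uses at most $R$ registers and has length at most
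$$(1+\varepsilon)T+C\,A/R .$$
Given the schedule and the order, the new schedule can be found in expected time polynomial in $n$ and $A$.

Let $T_{LP}$ be the least number of steps for which the LP-relaxation of Section III is feasible. It is a lower bound on the optimal length.

**Theorem 2:** Let all values have unit size, and let there be $K$ types of FU. There is an absolute constant $C_0$ such that:

(a) If $R\ge C_0S^*\log^3 n$, then some schedule meets all FU limits and the register limit $R$, and has length at most $(K+C_0)T_{LP}$.

(b) If $R\ge C_0S^*\log^4 n$, then such a schedule can be found in expected polynomial time.

(c) Suppose that FUs are unlimited and the relaxation is feasible with $T$ steps and $R$ registers, for any $R$. For fixed $\varepsilon>0$, a schedule of length at most $(1+\varepsilon)T$ with $O(R+S^*\log^4n)$ registers can be found in expected polynomial time.

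### B. Previous Work

Live variable constraints were introduced into ILP schedulers by Gebotys and Elmasry [4], and were made more compact in [1]. Exact methods for scheduling with registers are surveyed in [5]. Without registers, list scheduling is within a factor $K+1$ of the optimum [6].

Computing $S^*$ is NP-hard [7]. Ravi, Agrawal, and Klein [8] gave a polylogarithmic approximation. The ratio was later reduced to $O(\log^{3/2}n)$, see [9], and recently to $O(\log n)$ by Anand [10]. Under the Small Set Expansion hypothesis no constant ratio is possible [9]. Under that hypothesis, therefore, an efficient algorithm that always respects the register limit needs more than a constant factor of headroom over $S^*$.

For parallel schedules, Blumofe and Leiserson [11] bound the space used by $p$ processors by $p$ times the sequential space, for a restricted class of programs. Blelloch, Gibbons, and Matias [12] treat arbitrary graphs of depth $D$, and obtain $n/p+D$ steps with space $S+O(pD)$. Eyraud-Dubois, Marchal, Sinnen, and Vivien [13] use area as a lower bound in their study of task trees. We know of no earlier constant-factor guarantee for general graphs under a hard register limit with only polylogarithmic headroom.

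Several of our tools are borrowed. The use of a sequential order to guide a parallel schedule comes from [12]. The estimate for a random slope is Marstrand's projection argument [14]. Section IV is modeled on two constructions from analysis: Lipschitz functions that are steep on sets containing no curves [15], and stopping-time decompositions of Lipschitz functions [16]. Random delays, refined in stages with summable losses, go back to Leighton, Maggs, and Rao [17].

### C. Motivation and Outline of the Paper

The relaxation yields a schedule of small area, but that area may be concentrated in a few steps. A natural remedy is to delay each operation by an amount that grows along the sequential order. If the delay grows at a random uniform rate, the estimate of the resulting congestion loses a logarithm, one unit for each distance scale.

We remove this logarithm as follows. Parts of the schedule that are far apart in time can be delayed almost independently. Each can therefore be spread out a little more, while the total delay stays the same. We select these parts so that they lie along a Lipschitz curve, which lets us control their interference. Then we repeat the construction inside each part.

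Sections II and III describe the model and the ILP constraints. Section IV carries out the construction for an abstract sequence of numbers. Section V applies it to schedules and proves Theorems 1 and 2. Section VI compares the result with earlier bounds.

## II. Preliminaries

Let $G$ be a directed acyclic graph on $n\ge2$ operations. A *schedule of length* $T$ assigns to each operation a step $t(i)\in\{1,\dots,T\}$, with $t(j)\ge t(i)+1$ for every arc $i\to j$. There are no maximum timing constraints.

Operation $i$ produces one value, which is read by its successors. The value occupies $w_i$ registers of a single register file, where $w_i$ is a nonnegative integer. Let $e_t(i)$ be the largest step of a successor of $i$, or $t(i)$ if there is none. *Boundary* $s$ lies between steps $s$ and $s+1$. Value $i$ is *live* there if $t(i)\le s<e_t(i)$. We write $\mathrm{live}_t(s)$ for the total size of the live values, and define
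$$\mathrm{peak}(t)=\max_s \mathrm{live}_t(s),\qquad \mathrm{area}(t)=\sum_s \mathrm{live}_t(s).$$
The peak is the number of registers used.

An *order* is a schedule with exactly one operation in each step, and $S^*$ is the least peak of an order. Restricting a schedule to an induced subgraph $G[W]$ increases no live count. Deleting empty steps increases neither the peak nor the area. In particular, an order of peak at most $S$ induces one on every $G[W]$.

**Lemma 1:** Let $W$ be the set of operations in steps $s_1,\dots,s_2$ of a schedule $t$. Replacing these steps by any schedule $t'$ of $G[W]$ gives a schedule of $G$. The live count at each boundary inside the replacement is at most
$$\mathrm{live}_t(s_1-1)+\mathrm{live}_t(s_2)+\mathrm{peak}(t'),$$
and the other live counts are unchanged.

*Proof:* All arcs still point forward. A value that is live inside the replacement was produced before $W$, or is produced in $W$ and read after $W$, or is live in $t'$. The three terms bound these three cases. □

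## III. The ILP Constraints

We use the formulation of [1], written with cumulative variables. The variable $x_{i,s}\ge0$ indicates that operation $i$ is in step $s$, and $X_{i,s}=\sum_{s'\le s}x_{i,s'}$. A dummy operation $d_i$ marks the end of the lifetime of value $i$. There are $m_k\ge1$ FUs of type $k$, and $n_k$ operations of that type. The relaxation consists of the following constraints, for all steps $s$:

$$X_{i,T}=1\quad\text{for all operations, including dummies},\tag{A}$$

$$X_{j,s}\le X_{i,s-1}\ \text{ if } i\to j,\qquad X_{d_i,s}\le X_{j,s}\ \text{ if } j=i \text{ or } i\to j,\tag{T}$$

$$\sum_{i\text{ of type }k}x_{i,s}\le m_k,\tag{R}$$

$$\sum_i w_i\,(X_{i,s}-X_{d_i,s})\le R .\tag{L}$$

The next proposition is a form of the integrality of the timing polytope proved in [1].

**Proposition 1:** If the relaxation is feasible, then $n_k\le m_kT$ for all $k$, and a schedule of length $T$ and area at most $RT$ can be found in polynomial time.

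*Proof:* Summing (R) over $s$ gives the first claim. For $\theta\in(0,1]$ let $t_\theta(i)=\min\{s: X_{i,s}\ge\theta\}$. This is a schedule by (A) and (T). Value $i$ is live at boundary $s$ only if $X_{d_i,s}<\theta\le X_{i,s}$. By (L), the average of $\mathrm{area}(t_\theta)$ over $\theta$ is at most $RT$. There are only polynomially many distinct $t_\theta$. □

Without headroom, neither Theorem 1 nor Theorem 2(a) holds.

**Proposition 2:** There are graphs with unit-size values and unlimited FUs for which, at $R=S^*$, the optimal length is $\Omega(\sqrt n)\,T_{LP}$.

*Proof:* Take a chain of $k\ge2$ operations. Let its last operation feed $k$ new operations, and let all of these feed one sink. The graph consists of $k$ disjoint copies of this component, so $n=k(2k+1)$.

At the boundary just before a sink, its $k$ operands are live. Executing the components one at a time shows that $S^*=k$. If $R=k$, then at such a boundary every other component is either finished or not yet started. Hence the first sink is preceded by at least $k$ steps, consecutive sinks are at least $k$ steps apart, and the length is at least $k^2$.

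The as-soon-as-possible schedule has length $k+2$ and area $2k^2$. The average of its shifts by $0,\dots,2k-1$ steps satisfies (L), so $T_{LP}\le3k+1$. □

## IV. The Structure of a Sequence of Lifetimes

In this section we fix $\sigma\in(0,1/2]$ and consider real numbers $u_1,\dots,u_m$. We call the index $i$ a *point* and $u_i$ its *position*. In Section V, each point will be one step in the lifetime of one register. Its position will come from the given schedule, and its index from the sequential order.

**Definition 1:** A *warp of height* $\tau$ is a sequence $g_1\le g_2\le\dots\le g_m$ of $\sigma$-Lipschitz functions from $\mathbb R$ to $[0,\tau]$. The *time* of point $i$ is $u_i+g_i(u_i)$. Two distinct points *$\omega$-collide* if their times differ by at most $\omega$. The *variation* of the warp is
$$V(g)=\sum_{i=1}^{m-1}\sup_u\,\bigl(g_{i+1}(u)-g_i(u)\bigr).$$

**Theorem 3:** For $\sigma,\eta\in(0,1/2]$ there is a constant $\Gamma\ge1$ with the following property. For every sequence $u_1,\dots,u_m$ and every $h>0$, there are a set of at least $(1-\eta)m$ *kept* points and a random warp $g$ of height $hm$ such that:

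(a) $V(g)\le\Gamma hm\log^2(2m)$ always;

(b) for every $\omega>0$, the expected number of $\omega$-colliding pairs of kept points is at most $\Gamma\omega m/h$.

The proof occupies the rest of this section.

### A. Tiles along a Lipschitz Curve

A *block* is a set of consecutive indices. We identify point $i$ with the pair $(i,u_i)$.

**Lemma 2:** Let $\eta\in(0,1/2]$ and $\Lambda=24/(\sigma\eta)$. There exist

- a binary tree of blocks with root $\{1,\dots,m\}$, in which the children of a node partition it,
- a locally finite partition of $\{1,\dots,m\}\times\mathbb R$ into *tiles* $I\times Y$, where $I$ is a node and $Y$ is an interval, and
- a $64\Lambda$-Lipschitz function $\gamma:\mathbb R\to\mathbb R$,

with the following properties.

(a) The sizes of the nodes sum to at most $3m\log(2m)$.

(b) A tile $I\times Y$ with $|I|\ge2$ contains at most $15|I|/16$ points.

(c) All but $\eta m/2$ points are *interior*: if $I\times Y$ is the tile of point $i$, then $u_i$ is at distance at least $|I|/\sigma$ from the endpoints of $Y$.

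(d) If $I\times Y$ is a tile and $I$ is not the root, then $|u-\gamma(i)|\le124\Lambda|I|$ for all $(i,u)\in I\times Y$.

*Proof:* Call a block $I$ *tight* if some interval of length $\Lambda|I|$ contains the positions of at least $7|I|/8$ of its points. Fix such an interval and let $z_I$ be its center. Call the other blocks *loose*.

Let $I\subseteq J$ be tight, with $|I|\ge|J|/5$. Since $7|I|/8>|J|/8$, the two intervals contain a common position. Hence
$$|z_I-z_J|\le\Lambda|J|.\tag{1}$$

*The tree.* Start with the partition of the indices into singletons. While some union of two or more consecutive parts is loose, merge those parts. Call the final parts *atoms*. Every atom is loose or a singleton, and every union of two or more consecutive atoms is tight.

Each node will be a union of atoms. A node $I$ is a leaf if it contains an atom of size greater than $|I|/2$. Otherwise we split it between two atoms, into children with sizes in $[|I|/4,\,3|I|/4]$. Each index lies in at most $1+\log_{4/3}m\le3\log(2m)$ nodes, which proves (a).

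Internal nodes are tight. Summing (1) along a path of the tree gives
$$|z_J-z_I|\le4\Lambda|I|\quad\text{for internal nodes }J\subseteq I.\tag{2}$$

*The tiles.* Each node receives a set of *cuts* in $\mathbb R$.

- An internal node $I$ has two cuts, one on each side of $z_I$. Their distances from $z_I$ are uniformly random in $[10\Lambda|I|,\,11\Lambda|I|]$.
- A leaf with $|I|\ge2$ has a randomly shifted grid of cuts with spacing $\Lambda|I|/2$.
- A leaf with $|I|=1$ has no cuts.

Each node also receives an interval, which is $\mathbb R$ for the root. The cuts of the node divide this interval into cells. An internal node passes the part between its two cuts, which may be empty, to both children. Every other cell $Y$ of a node $I$ forms a tile $I\times Y$.

A tile of an internal node avoids the interval centered at $z_I$, so it contains at most $|I|/8$ points. A leaf with $|I|\ge2$ contains a loose atom $J$ with $|J|>|I|/2$. Its cells are shorter than $\Lambda|J|$, so each of them misses more than $|J|/8>|I|/16$ points. This proves (b).

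A point $i$ fails to be interior only if $u_i$ is within $|I|/\sigma$ of a cut of some node $I\ni i$. For the leaf that contains $i$, this has probability at most $4/(\sigma\Lambda)$. For an internal node it has probability at most $2/(\sigma\Lambda)$, and it requires
$$9\Lambda|I|\le|u_i-z_I|\le12\Lamb{}da|I|,$$
that is, a distance from $z_I$ between $9\Lambda|I|$ and $12\Lambda|I|$. If nodes $J\subseteq I$ both satisfy this requirement, then (2) gives $12|J|\ge5|I|$. Since $(3/4)^4<5/12$, at most four nodes containing $i$ satisfy it. The total probability is therefore at most $12/(\sigma\Lambda)=\eta/2$. At each node we fix cuts that do at least as well as their expectation. This proves (c).

*The curve.* If the root is a leaf, take $\gamma=0$. Otherwise, at the center of each leaf let $\gamma$ equal $z_P$, where $P$ is the parent of the leaf. Interpolate linearly, and extend by constants.

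Let $I,I'$ be adjacent leaves with parents $P,P'$, where $|P|\ge|P'|$. We claim that $|z_P-z_{P'}|\le8\Lambda|P|$. If $P'\subseteq P$, this follows from (2).

Otherwise $P$ and $P'$ are disjoint and adjacent. Let $Q$ be the largest node that contains $P'$ and has size at most $|P|$. Then $Q$ is disjoint from $P$ and adjacent to it, and $|Q|>|P|/4$. The block $P\cup Q$ is a union of several consecutive atoms, so it is tight. Applying (1) to $P$ and to $Q$ inside $P\cup Q$ gives $|z_P-z_Q|\le4\Lambda|P|$. By (2), $|z_Q-z_{P'}|\le4\Lambda|P|$. The claim follows.

The centers of $I$ and $I'$ are at least $|I|/2\ge|P|/8$ apart, so $\gamma$ is $64\Lambda$-Lipschitz.

Finally, let $(i,u)$ lie in a tile of a node $I$ with parent $P$. Since $u$ lies between the cuts of $P$, we have $|u-z_P|\le44\Lambda|I|$. Let $c$ be the center of a leaf contained in $I$. By (2), $|z_P-\gamma(c)|\le16\Lambda|I|$. Also $|\gamma(c)-\gamma(i)|\le64\Lambda|I|$. Adding the three bounds proves (d). □

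### B. Keeping the Curve away from Slope Zero

Distant tiles can collide when the position $\gamma$ falls at the same rate as the delay rises. The next lemma makes this rare by a small change in the delay.

**Lemma 3:** Let $F_0:\mathbb R\to\mathbb R$ be $L$-Lipschitz, where $L\ge1$. Let $0<\alpha\le2^{-10}$ and $M=24L/\alpha$. There are a $2^{-8}$-Lipschitz function $\psi$ on $[0,m]$ with $\psi(0)=0$, and a set of at most $2^{23}\alpha Lm$ *frozen* indices, with the following property.

Put $F=F_0+\psi$. Call a pair $i<j$ of unfrozen indices *flat* if
$$j-i\ge M\quad\text{and}\quad|F(j)-F(i)|<\tfrac34\alpha(j-i).$$
Then
$$\sum_{\text{flat pairs}}\frac1{j-i}\le\frac{864\,L^2m}{\alpha^2}.$$

*Proof:* Let $m'$ be the power of two with $m\le m'<2m$. Consider the dyadic subintervals of $[0,m']$ of length at least 1. Working downward, we give each such interval $J$ a *correction* $c(J)$. Its *slope* $s(J)$ is the secant slope of $F_0$ on $J$ plus $c(J)$. We call $J$ frozen if $|c(J)|>2^{-9}$. We maintain $|s(J)|\ge\alpha$ for every unfrozen $J$.

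For the root, choose $c\in\{0,2\alpha\}$ so that $|s|\ge\alpha$. The halves of an interval $J$ first inherit its correction. Their slopes are then $s(J)\pm v$ for some $v\ge0$. If $J$ is frozen, or if $v\le|s(J)|-\alpha$, we change nothing.

Otherwise we call $J$ a *turn*. We change the corrections of its halves by opposite amounts, so that $v$ becomes $\max\{v,\,|s(J)|+\alpha\}$. Each change is at most $2\alpha$ in absolute value. The two slopes now have opposite signs and absolute value at least $\alpha$.

All corrections are at most $2^{-9}+2\alpha\le2^{-8}$ in absolute value. Let $\psi$ have derivative $c(J)$ on each unit interval $J$. The corrections of two halves average to that of their parent, so $s(J)$ is the secant slope of $F$ on every dyadic $J$. Index $i$ is frozen if $[i-1,i]$ is frozen.

The sum of $|J|\,|s(J)|$ over one level never decreases from a level to the next, and it is at most $2Lm'$. A turn $J$ increases it by at least $\alpha|J|$. Hence
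$$\sum_{\text{turns }J}|J|\le\frac{4Lm}{\alpha}.\tag{3}$$

The sum of $|J|\,c(J)^2$ is at most $8\alpha^2m$ at the root. It changes only at turns, where it increases by at most $4\alpha^2|J|$. By (3), it is at most $24\alpha Lm$ on the last level. So at most $2^{18}\cdot24\alpha Lm\le2^{23}\alpha Lm$ indices are frozen.

Let $(i,j)$ be flat and $d=j-i$. Let $b$ be the largest power of two with $b\le d/M$. We claim that $[i-1,j]$ contains an endpoint or the midpoint of a turn longer than $b$.

Suppose not. Then every turn longer than $b$ that overlaps $[i-1,j]$ has a half that contains $[i-1,j]$. Let $Q$ be the smallest such half, or the root if there is none. The interval $Q$ is unfrozen, because $i$ is unfrozen. No turn is split on the way down from $Q$ to a dyadic interval of length $b$ inside $[i,j]$. Hence the slopes of all these intervals have the sign of $s(Q)$ and absolute value at least $\alpha$. They cover all of $[i,j]$ except for length at most $2b$. Since $F$ is $2L$-Lipschitz,
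$$|F(j)-F(i)|\ge\alpha(d-2b)-4Lb\ge\alpha d-6Lb\ge\tfrac34\alpha d .$$
This contradicts flatness and proves the claim.

The turn $J$ in the claim has $|J|\ge2b>d/M$. For each of the three marked points of $J$ and each $d<M|J|$, at most $d+2\le3d$ pairs of difference $d$ have that point in $[i-1,j]$. So each turn accounts for at most $9M|J|$ of the sum. Now apply (3). □

### C. One Stage of the Construction

Let $q=31/30$. One stage divides most of the points into groups, and allows each group $q$ times as much height per point as the whole sequence has.

**Proposition 3:** Let $\eta\in(0,1/2]$ and $h>0$. All but $\eta m$ of the points can be divided into subsequences, called *groups*, with the following property. Suppose that each group $B$ is given a warp $g^B$ of height $qh|B|$, or of height 0 if $|B|=1$. Then there is a random warp $g$ of height $hm$ such that:

(a) within each group, the times under $g$ and under $g^B$ differ by a common constant;

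(b) $V(g)\le\sum_BV(g^B)+7hm\log(2m)$;

(c) for every $\omega>0$, the expected number of $\omega$-colliding pairs from different groups is $O(\sigma^{-5}\eta^{-8})\,\omega m/h$.

*Proof:* By rescaling positions and times, we may assume that $h=1$. Apply Lemma 2. Then apply Lemma 3 with
$$F_0(p)=\gamma(p)+\tfrac{127}{128}p,\qquad L=128\Lambda,\qquad\alpha=2^{-24}\eta/L .$$
The group of a tile consists of its interior, unfrozen points. At most $\eta m$ points belong to no group.

*The warp.* Choose $\xi$ uniformly in $[0,\alpha/4]$, and put
$$\varphi(p)=\bigl(\tfrac{127}{128}+\xi\bigr)p+\psi(p).$$
The derivative of $\varphi$ lies in $[63/64,1]$.

Consider a tile $I\times Y$ with $I=\{a+1,\dots,b\}$ and group $B$. Its *window* is $[\varphi(a),\varphi(b)]$. Choose $\zeta$ uniformly in $[0,|I|/64]$, independently for each tile with a nonempty group. For $i\in I$ put
$$G_i=\varphi(a)+\zeta+g^B_{i'},$$
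where $i'$ is the last member of $B$ with $i'\le i$, or the first member if there is no such index. If $B$ is empty, put $G_i=\varphi(a)$. By Lemma 2(b), $g^B$ has height at most $31|I|/32$. Hence $G_i$ takes its values in the window.

For $u\in Y$ let $\delta(u)$ be the distance from $u$ to the nearest endpoint of $Y$, or $\infty$ if $Y=\mathbb R$. Define
$$g_i(u)=\operatorname{median}\bigl\{\varphi(i)-\sigma\delta(u),\ G_i(u),\ \varphi(i)+\sigma\delta(u)\bigr\}.$$
This value lies between $\varphi(i)$ and $G_i(u)$, so it lies in the window and in $[0,m]$. The function $g_i$ is $\sigma$-Lipschitz on each cell and equals $\varphi(i)$ at the endpoints of the cells. It is therefore $\sigma$-Lipschitz on $\mathbb R$.

For an interior point we have $\sigma\delta(u_i)\ge|I|$, so $g_i(u_i)=G_i(u_i)$. This proves (a).

*Monotonicity and variation.* If $(i,u)$ and $(i+1,u)$ lie in the same tile, then
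$$0\le g_{i+1}(u)-g_i(u)\le1+\sup(G_{i+1}-G_i).$$
Otherwise the node $I$ of the first tile ends at $i$, and the node $I'$ of the second begins at $i+1$. In that case $g_i(u)\le\varphi(i)\le g_{i+1}(u)$, and the difference is at most $|I|+|I'|$. Thus $g$ is a warp, and
$$V(g)\le m+\sum_BV(g^B)+2\sum_{\text{nodes }I}|I| .$$
Lemma 2(a) now gives (b).

*Collisions.* Let $i<j$ belong to different groups, whose nodes are $I$ and $I'$. Put $d=j-i$ and $r=\max\{|I|,|I'|\}$.

First suppose that $d\le Mr$. Using only the variable $\zeta$ of the tile with the larger node, the pair collides with probability at most $128\omega/r$. Charge the pair to the point in that tile. A point whose node has size $r$ is charged for at most $2Mr$ pairs. These pairs therefore contribute at most $256M\omega m$.

Next suppose that $d>Mr$ and the pair is not flat. Neither node is the root. By Lemma 2(d), the time of $i$ is within $Lr$ of $\gamma(i)+\varphi(i)=F(i)+\xi i$, and likewise for $j$. The two times therefore differ by at least
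$$\tfrac34\alpha d-\tfrac14\alpha d-2Lr>\tfrac13\alpha d .$$
A collision requires $d<3\omega/\alpha$, so these pairs contribute at most $3\omega m/\alpha$.

Finally suppose that $d>Mr$ and the pair is flat. For fixed values of all the $\zeta$, the difference of the two times is an affine function of $\xi$. Its coefficient is the difference between the first indices of $I'$ and $I$, which is at least $d-r\ge d/2$. The pair collides with probability at most $16\omega/(\alpha d)$. By Lemma 3, these pairs contribute $O(L^2\alpha^{-3})\,\omega m$.

The last bound dominates the other two, and $L^2\alpha^{-3}=O(\sigma^{-5}\eta^{-8})$. □

### D. Combining the Stages

*Proof of Theorem 3:* Let $k^*$ be the least nonnegative integer with $q^{k^*}\ge\log(2m)$. Put
$$h_k=q^kh,\qquad\eta_k=\frac{\eta}{2(k+1)^2}.$$
The whole sequence is the only group of stage 0. For $k<k^*$, apply Proposition 3 with parameters $h_k$ and $\eta_k$ to each group of stage $k$. This gives the groups of stage $k+1$. A group of one point is never divided further and always receives the zero warp. Keep the points that are never left out. At most $\sum_k\eta_km\le\eta m$ points are lost.

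For any other group of stage $k^*$, choose $\lambda$ uniformly in $[1/2,1]$. Give its $i$th member the constant function $\lambda h_{k^*}i$. Two members whose ranks differ by $d$ collide with probability at most $4\omega/(h_{k^*}d)$. The expected number of collisions inside these groups is at most
$$4\omega m(1+\ln m)/h_{k^*}\le4\omega m/h .$$
Their variations sum to at most $h_{k^*}m$.

Now assemble the warps upward by Proposition 3, with fresh random choices at each stage. By part (a), assembling does not change the collisions inside a group. By part (c), the expected number of remaining collisions is at most
$$\sum_{k\ge0}O\bigl(\sigma^{-5}\eta^{-8}(k+1)^{16}q^{-k}\bigr)\,\omega m/h=O(\sigma^{-5}\eta^{-8})\,\omega m/h .$$
By part (b),
$$V(g)\le h_{k^*}m+7m\log(2m)\sum_{k<k^*}h_k=O\bigl(hm\log^2(2m)\bigr).\qquad\square$$

The groups can be computed, and any $g_i(u)$ evaluated, in polynomial time. The uniform random variables can be drawn from fine grids. With polynomially many bits, this changes each probability estimate by an exponentially small amount.

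## V. Using the Structure in a Schedule

### A. Reducing the Overflow by a Constant Factor

**Proposition 4:** For every $\varepsilon\in(0,1]$ there is a constant $H\ge2$ with the following property. Let $t$ be a schedule of length $T$ and area $A\ge1$, and let $\pi$ be an order of peak at most $S$. If $\beta\ge HS\log^2(2A)$, then there is a schedule $y$ of length at most $(1+\varepsilon)T+A/\beta+1$ such that
$$\sum_{s:\ \mathrm{live}_y(s)>H\beta}\mathrm{live}_y(s)\le A/4 .$$

*Proof:* Let $\Gamma$ be the constant of Theorem 3 for $\sigma=\varepsilon/2$ and $\eta=1/128$, and put $H=1344\,\Gamma$. Since $A\ge1$, we have $S\ge1$ and $\beta\ge1$.

Regard value $i$ as $w_i$ *copies* of unit size. For each copy and each $s$ with $t(i)\le s<e_t(i)$, create a point at position $(1+\varepsilon)s$, owned by operation $i$. There are $A$ points. List them by the place of the owner in $\pi$, then by copy, and then by $s$.

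Apply Theorem 3 with $h=1/\beta$. Choose $\theta$ uniformly and independently in $[0,1)$, and define
$$\Phi(s,k)=(1+\varepsilon)s+g_k\bigl((1+\varepsilon)s\bigr)+\theta .$$
The function $\Phi$ is nondecreasing in $k$. Since $g_k$ is $(\varepsilon/2)$-Lipschitz,
$$1\le\Phi(s+1,k)-\Phi(s,k)\le3 .\tag{4}$$

Let $\rho(i)$ be the number of points owned by operations that precede $i$ in $\pi$, or 1 if that number is zero. Put
$$y(i)=\lfloor\Phi(t(i),\rho(i))\rfloor .$$
For an arc $i\to j$ we have $t(j)>t(i)$ and $\rho(j)\ge\rho(i)$. So $y$ is a schedule by (4), and it has the stated length.

To each copy of a value $i$ that has successors, assign a monotone lattice path from $(t(i),\rho(i))$ to $(e_t(i),\max_{i\to j}\rho(j))$. The path makes its *horizontal move* from $s$ to $s+1$ at the index $k$ of its own point for $s$. Its other moves are *vertical*, from $k$ to $k+1$.

For each $k$, at most $S$ paths move from $k$ to $k+1$. Indeed, such a path has $\rho(i)\le k<\rho(j)$ for some successor $j$. If $i_0$ owns point $k+1$, this implies $\pi(i)\le\pi(i_0)<\pi(j)$. So value $i$ is live at boundary $\pi(i_0)$ of $\pi$.

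Say that a move *covers* an integer $b$ if $\Phi<b$ before the move and $\Phi\ge b$ after it. If a value is live at boundary $b-1$ of $y$, then each of its paths has a move that covers $b$. Let $N(b)$ count the horizontal moves of kept points that cover $b$. Let $N'(b)$ count all other moves that cover $b$. Then
$$\mathrm{live}_y(b-1)\le N(b)+N'(b).$$

Averaged over $\theta$, the number of integers covered by a move equals the increase of $\Phi$ along it. Hence, by (4), Theorem 3(a), and the assumption on $\beta$,
$$\mathbb E\sum_bN'(b)\le3\eta A+S\,\Gamma(A/\beta)\log^2(2A)\le A/32 .$$
A horizontal move covers at most three integers. If two horizontal moves cover the same integer, their points 3-collide. By Theorem 3(b),
$$\mathbb E\sum_bN(b)^2\le3A+6\cdot3\Gamma\beta A\le21\Gamma\beta A .$$

Suppose that $\mathrm{live}_y(b-1)>H\beta$. At least half of this count is bounded by $N'(b)$ or by $N(b)$. In either case
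$$\mathrm{live}_y(b-1)\le2N'(b)+\frac{4N(b)^2}{H\beta}.$$
The expected value of the sum in the proposition is therefore at most $A/16+84\Gamma A/H=A/8$. By Markov's inequality, $y$ is as required with probability at least $1/2$. The condition can be checked, so we repeat until it holds. □

### B. A Coarse Bound for the Remainder

Once the overflow is very small, we can afford to lose logarithmic factors on it.

**Lemma 4:** Let $t$ be a schedule of area $A$ and length $T\le(3/2)^k$, where $k$ is a nonnegative integer. Let $\pi$ be an order of peak at most $\beta$, where $\beta>0$. Then there is a schedule of length at most $T+4kA/\beta$ and peak at most $4k\beta$.

*Proof:* We use induction on $k$. If $T=1$, no value is ever live. Otherwise there are at least $T/4$ boundaries in $[T/3,2T/3]$. One of them, say $b$, has $\mathrm{live}_t(b)\le4A/T$. Mark the values that are live there. Each has size at most $\beta$, since it is live somewhere in $\pi$.

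Cut $\pi$ greedily into consecutive batches. Close a batch as soon as the marked values that it produces have total size at least $\beta$. There are at most $1+4A/(T\beta)$ batches, and each has marked size less than $2\beta$.

Split each batch into an early part, where $t\le b$, and a late part. Schedule each part by induction. Execute the batches in turn, with the early part of each batch before its late part. This respects all arcs. The areas of the parts sum to at most $A$, so the length is at most
$$\Bigl(1+\frac{4A}{T\beta}\Bigr)T+\frac{4(k-1)A}{\beta}=T+\frac{4kA}{\beta}.$$

During a batch, every live value is of at least one of four kinds:

- it comes from an earlier batch (total size at most $\beta$);
- it is produced in this batch and read in a later one (at most $\beta$);
- it is produced in the early part and read in the late part (at most $2\beta$);
- it is live in the schedule of the current part (at most $4(k-1)\beta$).

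So the peak is at most $4k\beta$. □

### C. Meeting the Register Limit

*Proof of Theorem 1:* If $A\le R$, the given schedule suffices, so assume that $A>R$. Let $H$ be as in Proposition 4, and let $\ell=\log(2A)$. We take $C\ge16H^2$, so that $R\ge16H^2S\ell^3$. Put
$$r^*=\lceil\log\ell\rceil+1,\qquad\beta_r=\frac{R}{8H\,2^r}\quad(0\le r<r^*).$$
Then $\beta_r\ge R/(16H\ell)\ge HS\ell^2$.

We work in rounds on *pieces*, which are induced subgraphs equipped with schedules. The only piece of round 0 is $G$ with the given schedule. In round $r<r^*$, apply Proposition 4 with $\beta_r$ to each piece. A piece of area zero simply keeps its schedule.

In each new schedule, call a boundary *heavy* if its live count exceeds $H\beta_r$. For each maximal run $s_1,\dots,s_2$ of heavy boundaries, the operations in steps $s_1,\dots,s_2+1$ form a piece of round $r+1$. Different runs give disjoint pieces.

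Let $A_r$ and $T_r$ be the total area and total length of the pieces of round $r$. A run of $j$ boundaries involves $j+1\le2j$ steps, so Proposition 4 gives
$$A_{r+1}\le\frac{A_r}4,\qquad T_{r+1}\le\frac{2(A_r/4)}{H\beta_r}\le\frac{A_r}{\beta_r}\le\frac{8HA}{2^rR}.\tag{5}$$

Each piece of round $r^*$ has length at most $2A$. Apply Lemma 4 to it with $\beta=R/(24\ell)\ge S$ and $k=\lceil\log_{3/2}(2A)\rceil\le3\ell$. The resulting schedules have peak at most $R/2$. Since $4^{r^*}\ge\ell^2$, their total length is at most
$$T_{r^*}+288\,\ell^2A_{r^*}/R\le T_{r^*}+288A/R .$$

Now substitute the schedules back, starting from the last round. The two boundaries that enclose a piece of round $r+1$ are not heavy. By Lemma 1, the final peak is at most
$$R/2+\sum_{r<r^*}2H\beta_r\le R .$$

The final length is at most the total length of the schedules produced in all rounds. Round 0 contributes at most $(1+\varepsilon)T+A/\beta_0+1$. A round with $0<r<r^*$ contributes at most $3T_r+A_r/\beta_r$. Using (5) and $1<A/R$, the total is at most
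$$(1+\varepsilon)T+(64H+289)\,A/R .$$
We may therefore take $C=\max\{16H^2,\,64H+289\}$. Each round has at most $n$ nonempty pieces, and each piece is processed in expected polynomial time. □

### D. Adding the Functional Units

*Proof of Theorem 2:* For (a) and (b), an optimal order meets all the limits, so $T_{LP}\le n$. Proposition 1 gives a schedule of length $T_{LP}$ and area $A\le RT_{LP}$. Since values have unit size, we also have $A\le n^2$.

For (a), use an order of peak $S^*$. For (b), use Theorem 1.2 of [10]. For unit-size values, it gives an order of peak $O(S^*\log n)$ in polynomial time. In both cases Theorem 1 applies with $\varepsilon=1$ and the limit $R/2$, provided that $C_0$ is large enough. (If $A=0$, the schedule needs no change.) We obtain a schedule of peak at most $R/2$ and length $O(T_{LP})$.

Consider a step that contains $\nu_k$ operations of each type $k$. These operations are independent. We can spread them over at most $1+\sum_k\nu_k/m_k$ steps that respect the FU limits. By Lemma 1, doing this for every step at most doubles the peak. By Proposition 1, the length grows by at most $\sum_kn_k/m_k\le KT_{LP}$.

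For (c), we may assume that $\varepsilon\le1$. If $T\ge n$, the order from [10] is itself the required schedule. Otherwise take the schedule from Proposition 1. Apply Theorem 1 with $\varepsilon/2$ and with the register limit $\max\{2CR/\varepsilon,\ CS\log^3(2n^2)\}$, where $S$ is the peak of that order. □

Only parts (b) and (c) depend on [10]. With the older $O(\log^{3/2}n)$ ratio, the exponent 4 in those parts becomes $9/2$.

## VI. Comparison with Previous Bounds

Let values have unit size. The as-soon-as-possible schedule of a graph of depth $D$ has area at most $nD$. Theorem 1 therefore gives length $O(D+n/p)$ with $O(S\log^3n+pD)$ registers. This is the bound of [12], apart from constants and the factor multiplying $S$.

The difference is that $nD$ is the worst possible area, while Theorem 1 uses the actual one. If some schedule of length $O(D)$ has constant average lifetime, then $O(S\log^3n+p)$ registers suffice for the same length. The term $pD$ is replaced by $p$. On the other hand, the scheduler of [12] works on-line, whereas ours needs the whole graph.

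It is shown in [13] that, even for trees, no schedule need be close to both the minimum length and the minimum memory. This does not conflict with Theorem 2, which compares with the best length attainable under the given limit. When the headroom condition holds, adding a register limit changes the guarantee $K+1$ of list scheduling [6] only by an additive constant.

## VII. Summary and Conclusion

For acyclic graphs of unit-time operations, we have shown that a register limit with polylogarithmic headroom behaves like a limit on processors. Up to a constant factor, the optimal length with unlimited FUs is the minimum over schedules of length plus area divided by $R$. For unit-size values and a fixed number of FU types, the relaxation of [1] with live variable constraints therefore has a constant integrality gap in this range. Proposition 2 shows that the gap can be polynomial when there is no headroom.

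The constants in our proof are very large, and the algorithm is not proposed as a practical scheduler. We have not determined the least headroom that guarantees a constant gap. Extending the bound to maximum timing constraints, or to several register files, also remains open.
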